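# Behavioral mean-variance portfolio selection, level by level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Jin and Meng (2018) solved a continuous-time mean-variance problem in which the probabilities of gains and of losses are distorted separately. This paper gives a short proof of their solution. The market is complete, the pricing kernel $\rho$ is integrable and atomless, the distortions are continuous and strictly increasing, and the target $k$ exceeds the riskless outcome $x_0/\mathbb E\rho$. We optimize the Lagrangian separately on each level set of the terminal wealth. Only one multiplier remains, and it is the crossing point of two monotone curves. The infimum of the variance is $(k\mathbb E\rho-x_0)^2/H^*$, where $H^*$ is determined by the area under these curves. Among claims with finite price and finite distorted variance, it is attained exactly when $0<H^*<\infty$. The explicit formulas of Bi, Jin and Meng follow under their shape assumptions, together with the continuity and integrability that those formulas require.

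*Keywords:* Mean-variance portfolio selection; Probability distortion; Level sets; Efficient frontier

## 1. Introduction

In the model of Markowitz (1952), an investor fixes an expected return and makes the variance as small as possible. Zhou and Li (2000) solved the continuous-time version, and Bielecki, Jin, Pliska and Zhou (2005) added a ban on bankruptcy. These models weight outcomes by their true probabilities. The theories of Yaari (1987) and Tversky and Kahneman (1992) apply a nonlinear distortion to the probabilities first.

Distortion makes a portfolio problem non-convex. Jin and Zhou (2008) and He and Zhou (2011) restored convexity by optimizing over quantile functions, and Bi, Zhong and Zhou (2013) used this method for the semivariance. Bi, Jin and Meng (2018), hereafter BJM, applied it to a distorted mean and a distorted variance. They split the problem into a gain part and a loss part, linked by three parameters. Each part is solved with two multipliers, for four shapes of an auxiliary function and for both signs of a multiplier.

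Such case distinctions can be avoided with the concave envelopes of Xia and Zhou (2016) and Xu (2016), or with isotonic projection, as in Rüschendorf and Vanduffel (2020). Related problems with an undistorted variance constraint are studied by Boudt, Dragun and Vanduffel (2022) and Chen and Xu (2026). The shortest proof of the BJM solution that we can assemble from this literature still has four stages. It needs a rearrangement theorem with its equality case, an envelope or projection argument for each part, an existence theorem for two pairs of multipliers, and an outer minimization in three variables.

We proceed differently. The distorted mean, the distorted variance and the price of a claim are all integrals over its level sets. At each level the best set is a tail of the pricing kernel, so only its probability has to be chosen. These choices are automatically nested, and the value function of the choice also records the mean and the variance of the resulting claim. Homogeneity then removes the budget multiplier, and the intermediate value theorem supplies the other one.

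Optimizing level by level is an old idea. It is the inverse allocation approach of Goldman, Leland and Sibley (1984) and Nöldeke and Samuelson (2007); see Augias (2026) for a recent extension. It is used for isotonic regression by Jordan, Mühlemann and Ziegel (2020) and for reinsurance by Assa (2015). Xu and Zhou (2013) also take a distribution function as the decision variable. Our Lemma 3.1 is a version of this idea, and the threshold between gains and losses comes from Jin and Zhou (2008).

The paper makes three contributions, under Assumptions 2.1–2.3 below. First, it solves the problem from two elementary lemmas, with no quantile reformulation, envelope or duality theorem. Second, the same proof gives the efficient frontier and a criterion for the existence of an optimal claim, which BJM leave open. Third, one further argument gives all eight explicit cases of BJM, under their shape assumptions and the regularity stated in Section 3.

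Section 2 states the problem and the result to be proved. Section 3 treats the positive and negative part problems, and Section 4 finds the optimal wealth. Examples are in Section 5, the frontier and the strategy are in Section 6, and Section 7 concludes.

## 2. Problem formulation

In this section, we recall the model and describe the solution of BJM.

### 2.1. The financial market

The market is the complete Brownian market of BJM on $[0,T]$, with invertible volatility matrix $\sigma(\cdot)$, market price of risk $\theta(\cdot)$ and pricing kernel $\rho(\cdot)$. We write $\rho=\rho(T)$. As in BJM, one first chooses a terminal wealth $X$ with $\mathbb E[\rho X]=x_0$ and then replicates it.

**Assumption 2.1.** $\rho>0$, $\mathbb E\rho<\infty$, and $\rho$ has no atom.

Let $q=F_\rho^{-1}$ and $U=F_\rho(\rho)$. Then $q$ is strictly increasing, $U$ is uniform on $(0,1)$, and $\rho=q(U)$ a.s. Put
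$$L_+(p)=\int_0^p q(u)\,du,\qquad L_-(p)=\int_0^p q(1-u)\,du .$$
We need the following form of the Neyman–Pearson lemma.

**Lemma 2.1.** *If $P(A)=p$, then $L_+(p)\le \mathbb E[\rho;A]\le L_-(p)$. Equality holds on the left exactly when $A=\{U<p\}$ a.s., and on the right exactly when $A=\{1-U<p\}$ a.s.*

**Proof.** We may assume $0<p<1$. The variable $(\rho-q(p))(\mathbf 1_A-\mathbf 1_{U<p})$ is nonnegative, has mean $\mathbb E[\rho;A]-L_+(p)$, and vanishes a.s. only if $A=\{U<p\}$ a.s. For the right inequality, take complements. □

### 2.2. The behavioral mean-variance problem

**Assumption 2.2.** The distortions $w_\pm:[0,1]\to[0,1]$ are continuous and strictly increasing, with $w_\pm(0)=0$ and $w_\pm(1)=1$.

Let $k$ be the target and $Y=X-k$. The behavioral mean and variance are
$$
\begin{aligned}
\widetilde{\mathbb E}(Y)&=\int_0^\infty\big[w_+(P(Y>t))-w_-(P(Y<-t))\big]\,dt,\\
\widetilde V(Y)&=\int_0^\infty 2t\,\big[w_+(P(Y>t))+w_-(P(Y<-t))\big]\,dt .
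\end{aligned}\tag{2.1}
$$
They are positively homogeneous of degrees one and two. A *claim* is an $\mathcal F_T$-measurable $Y$ with $\mathbb E[\rho|Y|]<\infty$ and $\widetilde V(Y)<\infty$. The problem is to minimize over claims:
$$\min\ \widetilde V(Y)\quad\text{subject to}\quad \widetilde{\mathbb E}(Y)=0,\quad \mathbb E[\rho Y]=y_0:=x_0-k\,\mathbb E\rho. \tag{2.2}$$

**Assumption 2.3.** $y_0<0$.

The only other case allowed by BJM is $y_0=0$, where $Y=0$ is the solution. BJM require $Y\in L^2$ at first and drop this condition in their quantile problem. Remark 4.1 covers both versions.

### 2.3. The result to be proved

For $z_1\in(0,1)$ and $a_+,y_+>0$, the two part problems of BJM have the common form
$$\min\int_0^c h^2\,dw\quad\text{subject to}\quad\int_0^c h\,dw=a,\quad \int_0^c h\,dL=y,\quad h\ge0\text{ non-increasing}.\tag{2.3}$$
We identify functions that agree a.e. The data are as follows.

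- Positive part: $(w,L,c,a,y)=(w_+,L_+,1-z_1,a_+,y_+)$ and $h(p)=G_+(1-p)$.
- Negative part: $(w,L,c,a,y)=(w_-,L_-,z_1,a_+,y_+-y_0)$ and $h(p)=G_-(p)$.

BJM spread their solution over several theorems. We take the following three statements together as their main result.

**(A)** (BJM, Theorem 2.1 and Section 6.) An optimal wealth has the form
$$X^*=k+G_+^*(1-U)\,\mathbf 1_{\rho<q(1-z_1)}-G_-^*(1-U)\,\mathbf 1_{\rho\ge q(1-z_1)}.\tag{2.4}$$
Here $G^*_\pm$ solve the part problems, at a triple $(z_1,a_+,y_+)$ that minimizes the sum of their values. In terms of their multipliers, the minimal variance is
$$\lambda_+a_+-\mu_+y_++\lambda_-a_+-\mu_-(y_+-y_0).\tag{2.5}$$

**(B)** (BJM, Theorems 3.2–3.5.) If $M=dL/dw$ has two monotone pieces, the Lagrangian of (2.3) is minimized by $(\lambda-\mu\bar M)^+$. Here $\bar M$ is $M$ made constant on an explicit interval.

**(C)** (BJM, Theorems 4.1 and 4.2.) For an explicit range of $y/a$, this minimizer is positive, and the multipliers and the value have closed forms.

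## 3. Optimal solution for the positive and negative part problems

In this section, we prove the key lemma and then (B) and (C). The proof of Theorem 4.1 uses only Section 3.1.

### 3.1. The auxiliary problem

Let $w$ be a distortion, let $0<c<1$, and let $K$ be continuous on $[0,c]$ with $K(0)=0$. For each level $t\ge0$, consider
$$\psi(t)=\max_{0\le p\le c}\{K(p)-t\,w(p)\}.\tag{3.1}$$
We write $|\cdot|$ for Lebesgue measure.

**Lemma 3.1.** *There is a non-increasing $g:(0,1)\to[0,\infty)$, vanishing on $[c,1)$, such that $p(t)=|\{g>t\}|$ has the following properties.*

(i) *For all but countably many $t>0$, $p(t)$ is the only maximizer in (3.1).*

(ii) *$\int_t^\infty w(p(s))\,ds=\psi(t)$ for all $t\ge0$, and $\int_0^\infty 2t\,w(p(t))\,dt=2\int_0^\infty\psi$.*

We call $g$ the *profile* of $(K,w,c)$.

**Proof.** Let $u_s$ and $u_t$ be any maximizers at levels $s<t$. Testing each at the other level gives
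$$(t-s)\,w(u_t)\le\psi(s)-\psi(t)\le(t-s)\,w(u_s).\tag{3.2}$$
Hence $u_t\le u_s$. The open intervals between the least and the greatest maximizer are therefore disjoint for different levels, so only countably many are nonempty.

Fix a maximizer $u_t$ for each $t$. Since $\psi\ge0$, we have $t\,w(u_t)\le\max K$. So $u_t\to0$ and $\psi(t)\le K(u_t)\to0$ as $t\to\infty$. Define
$$g(x)=\sup\big(\{0\}\cup\{t>0:u_t>x\}\big)<\infty .$$
Then $\{g>t\}=(0,u_{t+})$, and $u_{t+}=u_t$ outside a countable set. This proves (i).

Summing (3.2) over a partition of $[t,t']$ places $\psi(t)-\psi(t')$ between the lower and upper Riemann sums of the monotone function $s\mapsto w(u_s)$. Refine the partition and let $t'\to\infty$ to get the first identity in (ii). Integrating it over $t$ gives the second. □

### 3.2. The optimal solution for arbitrary multipliers

For real $\lambda,\mu$, the Lagrangian of (2.3) is, up to a constant,
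$$\Lambda(h)=\int_0^c h^2\,dw-2\lambda\int_0^c h\,dw+2\mu\int_0^c h\,dL .$$
We consider it on the non-increasing $h\ge0$ for which these integrals are finite. Let $g$ and $\psi$ correspond to $K=\lambda w-\mu L$.

**Theorem 3.1.** *If $\int_0^\infty\psi<\infty$, then $g$ is the unique minimizer of $\Lambda$. If $g$ also meets the constraints of (2.3), it is the unique solution of (2.3), with value $\lambda a-\mu y$. If $\int_0^\infty\psi=\infty$, then $\Lambda$ is unbounded below.*

**Proof.** With $p_h(t)=|\{h>t\}|$, Fubini's theorem gives
$$\Lambda(h)=-2\int_0^\infty\big[K(p_h(t))-t\,w(p_h(t))\big]\,dt\ \ge\ -2\int_0^\infty\psi .$$
Suppose $\int\psi<\infty$. By Lemma 3.1(i), equality holds exactly when $h=g$. By Lemma 3.1(ii), $\int g^2dw=2\int\psi<\infty$. Also $\int g\,dL<\infty$, because $\mu L(p(t))=(\lambda-t)w(p(t))-\psi(t)$ is integrable, while $g=\lambda^+$ on $(0,c)$ if $\mu=0$.

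On the feasible set of (2.3), $\Lambda$ differs from the objective by a constant. The identity $\Lambda(g)=-\int g^2dw$ then gives the value. Finally, $\Lambda(\min\{g,n\})=-2\int_0^n\psi$, which proves the last assertion. □

The integrability condition is thus necessary. It holds when $\int_0^c M^2dw<\infty$, which BJM use implicitly when they complete the square, because $\psi(t)\le\int_0^c(\lambda-\mu M-t)^+dw$.

### 3.3. The case of two monotone pieces

Suppose that $K(p)=\int_0^pf\,dw$ with $f$ continuous on $(0,c)$. Put $\kappa=K(c)/w(c)$. For some $r\in[0,c]$, consider two cases.

- **Case (a).** $f$ strictly increases on $(0,r)$ and strictly decreases on $(r,c)$, and $f(c-)<\kappa$. For $b\in[r,c)$, put $I=(0,b)$.
- **Case (b).** $f$ strictly decreases on $(0,r)$ and strictly increases on $(r,c)$, and $f(0+)>\kappa$. For $b\in(0,r]$, put $I=(b,c)$.

**Theorem 3.2.** *In either case exactly one such $b$ satisfies*
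$$\int_I\,(f-f(b))\,dw=0.\tag{3.3}$$
*Let $\bar f$ equal $f(b)$ on $I$ and $f$ elsewhere. Then $g=\bar f^{\,+}$ on $(0,c)$. If $f$ has one of the two shapes but the inequality with $\kappa$ fails, the conclusion $g=\bar f^{\,+}$ holds with $I=(0,c)$ and $\bar f=\kappa$.*

**Proof.** The left side of (3.3) is continuous and strictly increasing in $b$. If $f$ is decreasing throughout, the root is $b=r$ and $I$ is empty. Otherwise, in Case (a) it is negative at $r$ and tends to $w(c)(\kappa-f(c-))>0$ at $c$. In Case (b) it is positive at $r$ and tends to $w(c)(\kappa-f(0+))<0$ at $0$. So $b$ exists and is unique.

In all cases $\bar f$ is non-increasing. On $I$, the function $f-\bar f$ has integral zero and is first negative, then positive. Hence $K(p)\le\bar K(p):=\int_0^p\bar f\,dw$, with equality for $p\notin I$. The point $|\{\bar f>t\}|$ maximizes $\bar K-tw$. It lies outside $I$, because $\bar f$ is constant on $I$, so it also maximizes $K-tw$. Lemma 3.1(i) gives $g=\bar f^{\,+}$. □

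This flattening is the familiar operation of ironing. To obtain (B), assume as in BJM that $w_\pm'>0$, and that
$$M_+(z)=\frac{q(1-z)}{w_+'(1-z)},\qquad M_-(z)=\frac{q(1-z)}{w_-'(z)}$$
are continuous on $(0,1)$. BJM use continuity implicitly, since they differentiate these functions. Then $M(p)$ is $M_+(1-p)$ for the positive part and $M_-(p)$ for the negative part. Its average $m=L(c)/w(c)$ is the number $\mathbb E^{z_1}_\pm(\rho)$ of BJM.

Apply Theorems 3.1 and 3.2 with $f=\lambda-\mu M$ and $\mu\ne0$. The minimizer is $(\lambda-\mu\bar M)^+$, where $\bar M$ equals $M(b)$ on $I$ and $M$ elsewhere. The interval $I$ depends on the multipliers only through the sign of $\mu$. Table 1 lists the outcomes in the variable $z$, with $z^*$ corresponding to $b$. In each row, (3.3) is the equation by which BJM define $z^*$.

**Table 1.** The eight cases of BJM.

| BJM theorem | Multiplier | Shape of $M_\pm$ | Condition | Case | Constant on |
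|---|---|---|---|---|---|
| 3.2(i) | $\mu_+<0$ | rises, falls | $M_+(z_1)<m$ | (a) | $(z^*,1)$ |
| 3.2(ii) | $\mu_+<0$ | falls, rises | $M_+(1)>m$ | (b) | $(z_1,z^*)$ |
| 3.3(i) | $\mu_->0$ | rises, falls | $M_-(0)<m$ | (b) | $(z^*,z_1)$ |
| 3.3(ii) | $\mu_->0$ | falls, rises | $M_-(z_1)>m$ | (a) | $(0,z^*)$ |
| 3.4(i) | $\mu_+>0$ | rises, falls | $M_+(1)<m$ | (b) | $(z_1,z^*)$ |
| 3.4(ii) | $\mu_+>0$ | falls, rises | $M_+(z_1)>m$ | (a) | $(z^*,1)$ |
| 3.5(i) | $\mu_-<0$ | rises, falls | $M_-(z_1)<m$ | (a) | $(0,z^*)$ |
| 3.5(ii) | $\mu_-<0$ | falls, rises | $M_-(0)>m$ | (b) | $(z^*,z_1)$ |

Each row merges two of the four shapes of BJM. For one of them BJM assume the listed condition. For the other it is automatic, since $M_\pm$ is least or greatest at that endpoint. This proves (B).

For (C), let $\langle\cdot\rangle$ denote the average over $(0,c)$ with respect to $dw/w(c)$.

**Corollary 3.1.** *In any row of Table 1, put $e=\bar M(c-)$ and suppose that $D=\langle\bar M^2\rangle-m^2$ is finite. Let $a>0$, and let $y/a$ lie strictly between $m$ and*
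$$m+\frac{D}{m-e}=\frac{\langle\bar M(\bar M-e)\rangle}{\langle\bar M-e\rangle}.\tag{3.4}$$
*Then (2.3) has the unique solution $h=\lambda-\mu\bar M$, with $h(c-)>0$, where*
$$\mu=\frac{am-y}{w(c)D},\qquad\lambda=\frac a{w(c)}+\mu m.\quad\text{Its value is}\quad\frac{a^2}{w(c)}+\frac{(y-am)^2}{w(c)D}.$$

**Proof.** By (3.3), $\langle\bar M\rangle=m$ and $\langle\bar MM\rangle=\langle\bar M^2\rangle$. So $h$ meets both integral constraints. The function $\bar M$ is monotone and not constant. Hence $D>0$, and $e-m$ has the sign listed in the row. The hypothesis gives $\mu$ this sign too, and it gives
$$h(c-)=\frac a{w(c)}\Big[1-\frac{(y/a-m)(m-e)}{D}\Big]>0 .$$
Thus $h=(\lambda-\mu\bar M)^+=g$, and $2\int\psi=\int h^2dw<\infty$. Theorem 3.1 applies. □

In rows 3.2(ii), 3.3(ii), 3.4(ii) and 3.5(ii), the bound (3.4) is the one in (4.2), (4.5), (4.8) and (4.9) of BJM, respectively. The inequality $h(c-)>0$ is their jump at $z_1$. In their (4.9) the integrals should run over $(0,z_-^*)$, since the printed denominator vanishes by their (3.16).

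## 4. The optimal attainable wealth

In this section, we solve (2.2) directly and deduce (A). No assumption on $M_\pm$ is made. For $c\in[0,1]$ and real $s$, define the continuous nonnegative functions
$$\varphi_+(c,s)=\max_{0\le p\le c}\{s\,w_+(p)-L_+(p)\},\qquad\varphi_-(c,s)=\max_{0\le p\le1-c}\{L_-(p)-s\,w_-(p)\},$$
and put
$$H(c)=2\int_0^\infty\min\{\varphi_+(c,s),\varphi_-(c,s)\}\,ds,\qquad H^*=\sup_{0\le c\le1}H(c).\tag{4.1}$$
Note that $H(0)=H(1)=0$.

Let $0<c<1$. As a function of $s$, $\varphi_+$ is non-decreasing, vanishes for $s\le0$ and tends to infinity. The function $\varphi_-$ is non-increasing and positive at $0$. So the two curves have a first crossing point $\lambda_c>0$, and
$$H(c)=2\int_0^{\lambda_c}\varphi_+(c,s)\,ds+2\int_{\lambda_c}^\infty\varphi_-(c,s)\,ds.\tag{4.2}$$

For $\lambda\ge0$, let $g_+$ and $g_-$ be the profiles of $(\lambda w_+-L_+,\,w_+,\,c)$ and $(L_--\lambda w_-,\,w_-,\,1-c)$. Their value functions are
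$$\psi_+(t)=\varphi_+(c,\lambda-t),\qquad\psi_-(t)=\varphi_-(c,\lambda+t).$$
Define
$$Y_{c,\lambda}=g_+(U)-g_-(1-U),\qquad Y_c=Y_{c,\lambda_c}.$$
The two terms have disjoint supports. So, with $p_\pm(t)=|\{g_\pm>t\}|$, we have a.s.
$$\{Y_{c,\lambda}>t\}=\{U<p_+(t)\},\qquad\{Y_{c,\lambda}<-t\}=\{1-U<p_-(t)\}.$$
Moreover $Y_{c,\lambda}\le\lambda$, because $0$ is the only maximizer defining $\psi_+(t)$ when $t\ge\lambda$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold.*

(i) *If $H^*=0$, problem (2.2) is infeasible. Otherwise its infimum is $y_0^2/H^*$, read as $0$ if $H^*=\infty$. The infimum over bounded claims is the same.*

(ii) *An optimal claim exists if and only if $0<H^*<\infty$. In that case $H$ attains its maximum in $(0,1)$, and the optimal claims are exactly*
$$Y^*=\frac{|y_0|}{H^*}\,Y_c\qquad\text{with } H(c)=H^*.$$

**Proof.** *Step 1: One inequality for each level.* Fix $c\in(0,1)$ and $\lambda\ge0$. Let $Y$ be a claim with $P(Y>0)\le c$ and $P(Y<0)\le1-c$. By (2.1) and Fubini's theorem,
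$$
\begin{aligned}
J(Y)&:=2\lambda\widetilde{\mathbb E}(Y)-2\,\mathbb E[\rho Y]-\widetilde V(Y)\\
&=2\int_0^\infty\big\{(\lambda-t)\,w_+(P(Y>t))-\mathbb E[\rho;Y>t]\big\}\,dt\\
&\quad+2\int_0^\infty\big\{\mathbb E[\rho;Y<-t]-(\lambda+t)\,w_-(P(Y<-t))\big\}\,dt .
\end{aligned}\tag{4.3}
$$
By Lemma 2.1, the integrands are at most $\psi_+(t)$ and $\psi_-(t)$. By the equality cases of Lemma 2.1 and by Lemma 3.1(i), both bounds are attained for a.e. $t$ exactly when $Y$ has the level sets of $Y_{c,\lambda}$, that is, when $Y=Y_{c,\lambda}$ a.s. For $\lambda=\lambda_c$, (4.2) gives
$$J(Y)\le H(c),\quad\text{with equality if and only if }Y=Y_c\text{ a.s., provided } H(c)<\infty.\tag{4.4}$$

*Step 2: The lower bound.* A feasible $Y$ is nonzero and has behavioral mean zero, so it takes both signs. Thus $\widetilde V(Y)>0$ and $c=P(Y>0)\in(0,1)$. Apply (4.4) to $\alpha Y$ with $\alpha=|y_0|/\widetilde V(Y)$:
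$$\frac{y_0^2}{\widetilde V(Y)}=J(\alpha Y)\le H(c)\le H^*.$$
So $H^*>0$ and $\widetilde V(Y)\ge y_0^2/H^*$. Equality forces $H(c)=H^*<\infty$ and $Y=|y_0|Y_c/H^*$.

*Step 3: Attainment for a fixed $c$.* Let $0<H(c)<\infty$ and $\lambda=\lambda_c$. Lemma 3.1(ii) gives
$$\widetilde{\mathbb E}(Y_c)=\psi_+(0)-\psi_-(0)=0,\qquad\widetilde V(Y_c)=2\int_0^\infty(\psi_++\psi_-)=H(c).$$
Also $\mathbb E[\rho|Y_c|]<\infty$, since $Y_c\le\lambda$ and $\mathbb E[\rho;Y_c<-t]=\psi_-(t)+(\lambda+t)w_-(p_-(t))$ is integrable in $t$. Now $J(Y_c)=H(c)$ reads $\mathbb E[\rho Y_c]=-H(c)$. Hence $|y_0|Y_c/H(c)$ is feasible, with variance $y_0^2/H(c)$.

*Step 4: A best $c$ exists.* Let $0<H^*<\infty$. For $s\ge0$ we have $\varphi_-(c,s)\le\mathbb E\rho$. For $s\ge\mathbb E\rho/w_-(\frac12)$, every $p\ge\frac12$ gives $L_-(p)-s\,w_-(p)\le0$, so $\varphi_-(c,s)\le\varphi_-(\frac12,s)$ for all $c$. The last function is integrable at infinity, by (4.2). By dominated convergence $H$ is continuous on $[0,1]$, so it attains its maximum in $(0,1)$. With Steps 2 and 3, this identifies all optimal claims.

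*Step 5: Bounded claims, and the case $H^*=\infty$.* Fix $c\in(0,1)$ and $N>0$ such that
$$H_N:=2\int_0^N\min\{\varphi_+(c,s),\varphi_-(c,s)\}\,ds>0 .$$
By the intermediate value theorem, some $\lambda\in[0,N]$ satisfies $\varphi_+(c,\lambda)=\varphi_-(c,\lambda)-\varphi_-(c,N)$. The bounded claim $Y=\max\{Y_{c,\lambda},\lambda-N\}$ has the level sets of $Y_{c,\lambda}$, except that $\{Y<-t\}$ is empty for $t\ge N-\lambda$. Lemma 3.1(ii) and (4.3) give
$$\widetilde{\mathbb E}(Y)=0,\qquad J(Y)=2\int_0^\lambda\varphi_+(c,s)\,ds+2\int_\lambda^N\varphi_-(c,s)\,ds\ge H_N .$$
So $y=\mathbb E[\rho Y]$ satisfies $-2y\ge H_N+\widetilde V(Y)\ge2\big(H_N\widetilde V(Y)\big)^{1/2}$. Then $y<0$, and $(y_0/y)Y$ is feasible with variance at most $y_0^2/H_N$. Letting $N\to\infty$ and varying $c$ completes (i). If $H^*=\infty$, the infimum $0$ is not attained, by Step 2. □

**Remark 4.1.** By (i), the requirement $Y\in L^2$ does not change the infimum. Under that requirement, the solutions are those claims in (ii) that are square integrable.

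**Corollary 4.1.** *Under Assumptions 2.1–2.3, statement (A) holds for every optimal claim. If $c$ is the corresponding maximizer of $H$ and $\mu=|y_0|/H^*$, one may take*
$$z_1=1-c,\qquad a_+=\mu\,\varphi_+(c,\lambda_c),\qquad\mu_+=-\mu_-=\mu,\qquad\lambda_+=-\lambda_-=\mu\lambda_c .$$

**Proof.** Put $G_+^*(z)=\mu g_+(1-z)$, $G_-^*(z)=\mu g_-(z)$ and $y_+=\mathbb E[\rho(Y^*)^+]$. Then $k+Y^*$ is (2.4). Multiplying $K$ by $\mu$ multiplies its profile by $\mu$. So $\mu g_\pm$ are the profiles for the stated multipliers, and Theorem 3.1 shows that they solve the part problems, with total value (2.5).

Any triple, together with a feasible point of each part problem, defines a feasible claim through (2.4). Its variance is the sum of the two objectives. Hence our triple minimizes the sum of the values. □

**Remark 4.2.** Every feasible claim that is non-increasing in $\rho$ arises from a triple in this way, and the claims built in Steps 3 and 5 are of this kind. So the quantile problem of BJM has the same value and the same solutions as (2.2). Conversely, an optimal triple with optimal parts gives an optimal claim. This is the other direction of their Theorem 2.1.

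## 5. Examples

In this section, we evaluate the criterion $0<H^*<\infty$ in three settings.

**Example 5.1.** Let $w_\pm(p)=p$ and $\mathbb E\rho^2<\infty$. Then $\varphi_+(c,s)\le\mathbb E(s-\rho)^+$, with equality if $F_\rho(s)\le c$. Likewise $\varphi_-(c,s)\le\mathbb E(\rho-s)^+$, with equality if $F_\rho(s)\ge c$. The two bounds cross at $s=\mathbb E\rho$. So $c=F_\rho(\mathbb E\rho)$ is optimal and $H^*=\operatorname{Var}(\rho)$, which gives the classical frontier.

**Example 5.2.** Suppose that $w_\pm(p)\ge\delta p$ for some $\delta>0$, that $\mathbb E\rho^2<\infty$, and that $\operatorname{ess\,inf}\rho=0$. This covers a lognormal kernel with concave or Tversky–Kahneman distortions. Then $\varphi_-(c,s)\le\mathbb E(\rho-\delta s)^+$, so $H^*<\infty$. Since $L_+(p)/p\to0$, we have $\varphi_+(\frac12,s)>0$ for all $s>0$, so $H^*>0$. An optimal claim therefore exists. It lies in $L^2$, because $\delta\,\mathbb E[Y^2]\le\widetilde V(Y)$.

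**Example 5.3.** Let $w_-(p)=p^2$. Since $L_-(p)\ge p\,\mathbb E\rho$, the choice $p=\mathbb E\rho/(2s)$ gives
$$\varphi_-(\tfrac12,s)\ge\frac{(\mathbb E\rho)^2}{4s}\qquad\text{for } s\ge\mathbb E\rho .$$
Thus $H^*=\infty$, and the infimum is zero and is not attained. The numerical example in Section 7 of BJM uses this distortion, so no efficient strategy exists there for $y_0<0$.

## 6. The efficient frontier and the efficient strategy

In this section, we return to the original variables. Suppose that $0<H^*<\infty$ and $H(c)=H^*$. For every $k\ge x_0/\mathbb E\rho$, an optimal wealth and the efficient frontier are
$$X^*=k+\frac{k\,\mathbb E\rho-x_0}{H^*}\,Y_c,\qquad\widetilde V(X^*-k)=\frac{(k\,\mathbb E\rho-x_0)^2}{H^*}.$$
Neither $Y_c$ nor $H^*$ depends on $k$ or $x_0$. The frontier is therefore a parabola, as conjectured in Remark 6.2 of BJM. The quadratic shape already follows from homogeneity, and (4.1) identifies the constant.

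The replication step is standard and is the same as in BJM. By martingale representation, there is a process $\zeta$ with
$$\rho(\tau)x^*(\tau):=\mathbb E[\rho X^*\mid\mathcal F_\tau]=x_0+\int_0^\tau\zeta^\top dW,\qquad 0\le\tau\le T.$$
Itô's formula shows that $x^*(\cdot)$ is the wealth process of the portfolio
$$\pi^*(\tau)=(\sigma(\tau)^\top)^{-1}\big(\zeta(\tau)/\rho(\tau)+x^*(\tau)\theta(\tau)\big).$$

## 7. Conclusion

Under Assumptions 2.1–2.3, the behavioral mean-variance problem reduces to a scalar maximization at each wealth level, one crossing point, and the choice of a threshold $c$. The feasibility analysis of the part problems and the existence theory for their multipliers are not needed. The shape of $M_\pm$ matters only for writing the profiles explicitly.

Our elimination of the budget multiplier relies on homogeneity, which a ban on bankruptcy would destroy. Such a ban only restricts the range of loss levels in (4.3), so it would be natural to try the same method there with two multipliers.

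## References

Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. *Insurance: Mathematics and Economics, 61*, 70–75.

Augias, V. (2026). Ironing without concavity. arXiv:2612.15823.

Bi, J., Jin, H., & Meng, Q. (2018). Behavioral mean-variance portfolio selection. *European Journal of Operational Research, 271*(2), 644–663.

Bi, J., Zhong, Y., & Zhou, X. Y. (2013). Mean-semivariance portfolio selection under probability distortion. *Stochastics, 85*(4), 604–619.

Bielecki, T. R., Jin, H., Pliska, S. R., & Zhou, X. Y. (2005). Continuous-time mean-variance portfolio selection with bankruptcy prohibition. *Mathematical Finance, 15*, 213–244.

Boudt, K., Dragun, K., & Vanduffel, S. (2022). The optimal payoff for a Yaari investor. *Quantitative Finance, 22*(10), 1839–1852.

Chen, X., & Xu, Z. Q. (2026). Rank-dependent utility maximization under a variance constraint. arXiv:2612.31908.

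Goldman, M. B., Leland, H. E., & Sibley, D. S. (1984). Optimal nonuniform prices. *Review of Economic Studies, 51*, 305–319.

He, X. D., & Zhou, X. Y. (2011). Portfolio choice via quantiles. *Mathematical Finance, 21*(2), 203–231.

Jin, H., & Zhou, X. Y. (2008). Behavioral portfolio selection in continuous time. *Mathematical Finance, 18*, 385–426.

Jordan, A. I., Mühlemann, A., & Ziegel, J. F. (2020). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

Markowitz, H. (1952). Portfolio selection. *The Journal of Finance, 7*, 77–91.

Nöldeke, G., & Samuelson, L. (2007). Optimal bunching without optimal control. *Journal of Economic Theory, 134*, 405–420.

Rüschendorf, L., & Vanduffel, S. (2020). On the construction of optimal payoffs. *Decisions in Economics and Finance, 43*, 129–153.

Tversky, A., & Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty, 5*, 297–323.

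Xia, J., & Zhou, X. Y. (2016). Arrow–Debreu equilibria for rank-dependent utilities. *Mathematical Finance, 26*, 558–588.

Xu, Z. Q. (2016). A note on the quantile formulation. *Mathematical Finance, 26*, 589–601.

Xu, Z. Q., & Zhou, X. Y. (2013). Optimal stopping under probability distortion. *Annals of Applied Probability, 23*, 251–282.

Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica, 55*(1), 95–115.

Zhou, X. Y., & Li, D. (2000). Continuous-time mean-variance portfolio selection: A stochastic LQ framework. *Applied Mathematics and Optimization, 42*, 19–33.
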